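\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newtheorem{problem}[thm]{Problem}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\row}[2]{[\,#1\;\;#2\,]}

\begin{document}

\title{A Direct Proof of the Colorability Test for Strong Structural Controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns real linear systems in which each entry of the system matrices is, independently of the others, prescribed to be zero, prescribed to be nonzero, or left arbitrary. Jia, van Waarde, Trentelman and Camlibel showed that all systems with such a pattern are controllable if and only if two associated graphs are colorable. Their proof passes through rank conditions on real pattern matrices. We give a short proof of the full theorem that uses only the Hautus test. For sufficiency, the color change rule is applied directly to a complex left eigenvector. For necessity, a single formula turns the nodes left white in either graph into an uncontrollable system with integer entries. No generic parameters, rescalings or reductions from complex to real vectors are needed. The rank conditions follow as corollaries.
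\end{abstract}

\begin{IEEEkeywords}
Strong structural controllability, pattern matrices, color change rule, Hautus test.
\end{IEEEkeywords}

\section{Introduction}

Whether the linear system
\begin{equation}\label{e:system}
\dot x = Ax + Bu
\end{equation}
is controllable can sometimes be decided from the positions of the zero and nonzero entries of $A$ and $B$ alone. Patterns that guarantee controllability are called \emph{strongly structurally controllable}, after Mayeda and Yamada \cite{MY}. Jia, van Waarde, Trentelman and Camlibel \cite{JWTC} treated patterns with three symbols: $0$ for a zero, $\ast$ for a nonzero number, and $?$ for an arbitrary number. Their main theorem decides strong structural controllability by coloring two graphs, and it contains the zero forcing criteria of \cite{MZC} and \cite{TD} as special cases.

The proof in \cite{JWTC} consists of two equivalences, one between controllability and full rank of two real pattern matrices, and one between full rank and colorability. The purpose of this paper is to show that the theorem is easier to prove without the statement in the middle. One reason is that a failure of controllability can always be exhibited in the following very plain form.

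\begin{ex}\label{ex:intro}
The pattern
\[
\row{\calA}{\calB}=
\left[\begin{array}{ccc|c}
? & 0 & \ast & \ast\\
\ast & 0 & \ast & 0\\
\ast & \ast & ? & 0
\end{array}\right]
\]
admits the system matrices
\begin{equation}\label{e:witness}
\row{A}{B}=
\left[\begin{array}{rrr|r}
-1 & 0 & -1 & -1\\
1 & 0 & 2 & 0\\
-1 & 1 & -1 & 0
\end{array}\right].
\end{equation}
Adding the last two rows shows that $y=x_2+x_3$ obeys $\dot y=y$ for every input. So this system is uncontrollable.
\end{ex}

It will turn out that whenever one of the two colorings fails, the sum $y$ of the states left white can be made to obey $\dot y=0$ or $\dot y=y$. The contributions of the paper are these:
\begin{enumerate}
\item We prove the colorability test of \cite{JWTC}, for all zero/nonzero/arbitrary patterns $\calA$ and $\calB$, directly from the Hautus test. The whole proof is in Sections~\ref{s:proofwhite} and~\ref{s:proofmain}.
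\item We give one formula, valid for both graphs, that produces an uncontrollable integer system when the test fails.
\item We recover the rank and stabilizability theorems of \cite{JWTC} in a few further lines.
\end{enumerate}
The test itself is due to \cite{JWTC}, and the ingredients of our argument have precedents that are credited in Section~\ref{s:dis}. What we offer is a simpler proof. Weak structural controllability \cite{Lin}, patterns with dependent entries \cite{JTCC} and fast algorithms \cite{WRS} lie outside our scope.

Section~\ref{s:pre} fixes the terminology and Section~\ref{s:pro} poses the problem. The results are stated in Section~\ref{s:main}, set against earlier work in Section~\ref{s:dis}, and proved in Section~\ref{s:proof}. Section~\ref{s:con} concludes.

\section{Preliminaries}\label{s:pre}

We write $z^T$ for the transpose of a vector $z$, without conjugation. For a set $W$ of indices, $\one_W$ is the vector with entries $1$ on $W$ and $0$ elsewhere. The remaining notions of this section come from \cite{JWTC}.

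A \emph{pattern matrix} is an element $\calM$ of $\{0,\ast,?\}^{p\times q}$. Its \emph{pattern class} $\calP(\calM)$ consists of the real $p\times q$ matrices that are zero wherever $\calM$ has a $0$ and nonzero wherever $\calM$ has a $\ast$. If all of these matrices have full row rank, then $\calM$ is said to have \emph{full row rank}.

For $p\leq q$, the graph $G(\calM)$ has nodes $1,\dots,q$ and an edge from $j$ to $i$ whenever $\calM_{ij}\neq0$. The edge is \emph{solid} if $\calM_{ij}=\ast$. Each node is white or black. The \emph{color change rule} lets a node $j$, of either color, turn a node $i$ black if $i$ is the only white out-neighbor of $j$ and the edge from $j$ to $i$ is solid. The case $i=j$ is allowed. Thus, if $W$ is the set of white nodes among $1,\dots,p$, then $j$ can color $i\in W$ precisely when
\begin{equation}\label{e:rule}
\calM_{ij}=\ast\quad\text{and}\quad\calM_{\ell j}=0\ \text{ for all }\ell\in W\setminus\{i\}.
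\end{equation}
A \emph{run} begins with all nodes white and applies the rule for as long as possible. The graph is \emph{colorable} if a run ends with $W=\varnothing$. All runs end with the same $W$; we do not assume this, and it will follow in Remark~\ref{r:order}.

\section{Problem formulation}\label{s:pro}

Throughout, $\calA\in\{0,\ast,?\}^{n\times n}$ and $\calB\in\{0,\ast,?\}^{n\times m}$ are arbitrary pattern matrices, with $n\geq1$ and $m\geq0$. A \emph{realization} of $(\calA,\calB)$ is a pair $(A,B)\in\calP(\calA)\times\calP(\calB)$.

\begin{defn}
We call $(\calA,\calB)$ \emph{strongly structurally controllable}, or \emph{controllable} for short, if \eqref{e:system} is controllable for every realization. We call it \emph{stabilizable} if \eqref{e:system} is stabilizable for every realization.
\end{defn}

By the Hautus test \cite[Thm.~3.13]{TSH}, a real pair $(A,B)$ is controllable if and only if, for every $\lambda\in\mathbb{C}$, the equation
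\begin{equation}\label{e:hautus}
z^T\row{A-\lambda I}{B}=0
\end{equation}
has no solution $z\in\mathbb{C}^n$ other than $z=0$. This suggests the following question.

\begin{problem}\label{p:support}
Given only $\calA$ and $\calB$, determine which entries of a solution $z$ of \eqref{e:hautus} are forced to vanish when $\lambda=0$, and which are forced to vanish when $\lambda$ ranges over the nonzero complex numbers.
\end{problem}

\section{Main results}\label{s:main}

As in \cite{JWTC}, let $\bar\calA$ agree with $\calA$ off the diagonal, and let
\[
\bar\calA_{ii}=\begin{cases}
\ast & \text{if }\calA_{ii}=0,\\
? & \text{if }\calA_{ii}\neq0.
\end{cases}
\]
The theorem to be proved is the following.

\begin{thm}[{\cite[Thm.~12]{JWTC}}]\label{t:main}
Controllability of $(\calA,\calB)$ is equivalent to colorability of both $G(\row{\calA}{\calB})$ and $G(\row{\bar\calA}{\calB})$.
\end{thm}

To handle the two graphs together, put
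\[
\calM^\lambda=\begin{cases}
\row{\calA}{\calB} & \text{if }\lambda=0,\\
\row{\bar\calA}{\calB} & \text{if }\lambda\in\mathbb{C}\setminus\{0\}.
\end{cases}
\]
We obtain Theorem~\ref{t:main} from the answer to Problem~\ref{p:support}, which is that the forced zeros are exactly the black nodes.

\begin{thm}\label{t:white}
Let $\lambda\in\mathbb{C}$, and let $W$ be the set of nodes among $1,\dots,n$ left white by a run on $G(\calM^\lambda)$.
\begin{enumerate}
\item[(a)] For every realization $(A,B)$, every solution $z\in\mathbb{C}^n$ of \eqref{e:hautus} vanishes outside $W$.
\item[(b)] If $\lambda\in\{0,1\}$, then $z=\one_W$ solves \eqref{e:hautus} for some realization $(A,B)$ with integer entries.
\end{enumerate}
\end{thm}

The realization in (b) is built one column at a time. If a column of $\row{\calA}{\calB}$ has $k\geq1$ symbols other than $0$ in the rows $W$, and the corresponding entries must add up to $t$, we give them the values
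\begin{equation}\label{e:recipe}
k-1+t,\ \underbrace{-1,\ \dots,\ -1}_{k-1}.
\end{equation}
Every $\ast$ and $?$ outside the rows $W$ gets the value $-1$.

\begin{ex}
Return to Example~\ref{ex:intro}. The graph $G(\calM^0)$ is colorable: $4$ colors $1$, then $2$ colors $3$, then $1$ colors $2$. In $G(\calM^1)$, node $2$ has acquired a loop, and the run stops after $4$ colors $1$. So $W=\{2,3\}$. For $z=\one_W$ and $\lambda=1$, equation \eqref{e:hautus} asks that rows $2$ and $3$ of $\row{A}{B}$ add up to $(0,1,1,0)$. The four columns therefore have $(k,t)=(2,0)$, $(1,1)$, $(2,1)$ and $(0,0)$, and \eqref{e:recipe} produces \eqref{e:witness}.
\end{ex}

The two rank theorems on which the original proof rests, and the theorem on stabilizability, now become consequences.

\begin{cor}[{\cite[Thms.~11, 7 and 16]{JWTC}}]\label{c:rest}
The following hold.
\begin{enumerate}
\item[(i)] For $\calM\in\{0,\ast,?\}^{p\times q}$ with $p\leq q$, full row rank of $\calM$ is equivalent to colorability of $G(\calM)$.
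\item[(ii)] Controllability of $(\calA,\calB)$ is equivalent to full row rank of both $\row{\calA}{\calB}$ and $\row{\bar\calA}{\calB}$.
\item[(iii)] Controllability and stabilizability of $(\calA,\calB)$ are equivalent.
\end{enumerate}
\end{cor}

\begin{remark}\label{r:order}
Suppose that two runs on $G(\calM^\lambda)$, with $\lambda\in\{0,1\}$, end with $W$ and $W'$. Applying Theorem~\ref{t:white}(b) to the first and Theorem~\ref{t:white}(a) to the second gives $W\subseteq W'$. By symmetry $W=W'$, so the order of the color changes is immaterial.
\end{remark}

\section{Discussion of existing results}\label{s:dis}

We first credit the ideas that we use, and then compare our argument with the proofs that go through rank conditions.

\subsection{Graph theoretic arguments}

The induction in part (a) of Theorem~\ref{t:white}, in which the zeros of a null vector spread along color changes, is the basic argument of zero forcing \cite{AIM}. Zero forcing was tied to strong structural controllability in \cite{MZC,TD}, and it is applied to left eigenvectors of signed networks in \cite{MHM}. For undirected graphs, the sets at which zero forcing stalls are called forts, and their link with supports of null vectors is known; see \cite{Hicks}.

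The case $\lambda=0$ of part (b) is an explicit form of an argument in \cite{JWTC}: in the proof of Theorem~11 there, the white rows are chosen so that they add up to zero. Our observation is that the same device can reach the sum $1$ in the columns indexed by $W$ while staying in $\calP(\calA)$. The only new obstacle is a column with no entry to adjust, and such a column is a node that can color itself in $G(\row{\bar\calA}{\calB})$.

For patterns without $?$, separate conditions for $\lambda=0$ and $\lambda\neq0$ appear in the version of the Mayeda--Yamada theorem stated by Reissig, Hartung and Svaricek \cite[Thm.~III.3]{RHS}. The two obstacles in our proof of (b) correspond to the two ways in which their algorithm removes a node.

The closest statement to Theorem~\ref{t:white} that we know is due to Mousavi, Kouvelas and Johansson \cite{MKJ}. For networks of scalar nodes, they characterize by zero forcing the controllability of all eigenvalues in a set $\Delta\subseteq\mathbb{C}$ that contains a real number, and they recover earlier criteria by taking $\Delta=\{0\}$ and $\Delta=\mathbb{C}\setminus\{0\}$. They work with pattern classes and graphs that depend on $\Delta$, and the columns of their input matrix are unit vectors. A general $\calB$ then calls for a further reduction, such as placing an integrator before each input, whereas our argument treats the columns of $\calA$ and $\calB$ alike. Our comparison with \cite{RHS} and \cite{MKJ} concerns their statements and settings only, and we claim no priority for arguing one eigenvalue at a time.

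\subsection{Algebraic arguments}

The proof of Theorem~\ref{t:main} in \cite{JWTC} has four steps.
\begin{enumerate}
\item \emph{Controllability implies the rank conditions.} A number is chosen outside a finite exceptional set. It is used to rescale the columns of a member of $\calP(\bar\calA)$ so that the result is a shifted member of $\calP(\calA)$.
\item \emph{The rank conditions imply controllability.} A complex left eigenvector is replaced by a generic combination of its real and imaginary parts. Two claims about the zeros of this combination are proved, and a second diagonal matrix is constructed to arrive in $\calP(\bar\calA)$.
\item \emph{Colorability implies full rank.} This uses a lemma, proved in three cases, on matrices augmented by a diagonal block.
\item \emph{Full rank implies colorability.} This is the zero sum argument mentioned above.
\end{enumerate}
Shali, van Waarde, Camlibel and Trentelman \cite[Prop.~1, Lem.~1, Rem.~1]{SWCT} derive the rank conditions again, in the wider setting of descriptor systems. They replace step~1 by a formula for sums of pattern classes together with a rescaling. They keep the generic combination and the diagonal matrix of step~2, and they refer to \cite{JWTC} for the graph theoretic test.

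In our proof, steps 1 and 2 disappear. Step~2 is needed because $\calP(\bar\calA)$ contains only real matrices, while $A-\lambda I$ may be complex. The color change rule, however, only asks whether an entry is zero, so it applies to $A-\lambda I$ as it stands. Step~1 is needed because a matrix built in $\calP(\bar\calA)$ has to be carried back to $\calP(\calA)$, and \eqref{e:recipe} builds it in $\calP(\calA)$ from the start. The price for dropping both steps is one check of the diagonal in (a) and one extra obstacle in (b). The lemma of step~3 is replaced by a single scalar equation.

\section{Proofs}\label{s:proof}

\subsection{Proof of Theorem~\ref{t:white}}\label{s:proofwhite}

(a) The matrix $N=\row{A-\lambda I}{B}$ is zero wherever $\calM^\lambda$ has a $0$ and nonzero wherever $\calM^\lambda$ has a $\ast$. This needs checking only on the diagonal and for $\lambda\neq0$. There $\bar\calA_{ii}$ is never $0$, and $\bar\calA_{ii}=\ast$ gives $A_{ii}=0$, so that $N_{ii}=-\lambda\neq0$.

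We show that $z$ vanishes at the black nodes throughout the run. At the start there are none. When $j$ colors $i$, every term with $\ell\neq i$ in
\[
\sum_{\ell=1}^n z_\ell N_{\ell j}=0
\]
is zero, because $z_\ell=0$ for black $\ell$ by induction and $N_{\ell j}=0$ for white $\ell$ by \eqref{e:rule}. Since $N_{ij}\neq0$, we get $z_i=0$.

\smallskip
(b) We choose each column $j$ of $\row{A}{B}$ separately. For $z=\one_W$, equation \eqref{e:hautus} asks that its entries in the rows $W$ add up to $t$, where $t=\lambda$ if $j\in W$ and $t=0$ otherwise. Put $0$ for each $0$, and $-1$ for each $\ast$ and $?$, in column $j$ of $\row{\calA}{\calB}$. Let $k$ be the number of entries $-1$ in the rows $W$. If $k\geq1$, change one of them, say in row $i$, to $k-1+t$, which makes the sum equal to $t$. Only two things could go wrong.
\begin{itemize}
\item \emph{The sum is not $t$.} Then $k=0$ and $t=1$. So $\lambda=1$, $j\in W$, and $\calA_{\ell j}=0$ for all $\ell\in W$. In particular $\bar\calA_{jj}=\ast$, and $j$ can color itself.
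\item \emph{A $\ast$ has received the value $0$.} Then $k-1+t=0$, so $k=1$ and $t=0$. Hence $\lambda=0$ or $j\notin W$, and in both cases column $j$ of $\calM^\lambda$ agrees with that of $\row{\calA}{\calB}$ in the rows $W$. There it consists of a $\ast$ in row $i$ and zeros, so $j$ can color $i$.
\end{itemize}
Both are impossible, because the run has ended.\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{t:main}}\label{s:proofmain}

If both graphs are colorable, then Theorem~\ref{t:white}(a) applies with $W=\varnothing$ for every $\lambda\in\mathbb{C}$, so every realization passes the Hautus test. Otherwise, a run on $G(\calM^0)$ or on $G(\calM^1)$ ends with $W\neq\varnothing$, and Theorem~\ref{t:white}(b) gives a realization that fails it.\hfill\IEEEQED

\subsection{Proof of Corollary~\ref{c:rest}}

For (i), write $\calM=\row{\calA}{\calB}$ with $n=p$ and $m=q-p$, and use Theorem~\ref{t:white} with $\lambda=0$. If $W=\varnothing$, then by (a) no member of $\calP(\calM)$ has a nonzero left null vector. If $W\neq\varnothing$, then by (b) some member has one.

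Statement (ii) follows from (i) and Theorem~\ref{t:main}.

For (iii), recall that every controllable pair is stabilizable. If $(\calA,\calB)$ is not controllable, then Theorems~\ref{t:main} and~\ref{t:white}(b) give a realization, a nonempty set $W$ and $\lambda\in\{0,1\}$ with $\one_W^TA=\lambda\one_W^T$ and $\one_W^TB=0$. Then $\lambda\geq0$ is an eigenvalue of $A+BF$ for every feedback matrix $F$, so this realization is not stabilizable.\hfill\IEEEQED

\section{Conclusions}\label{s:con}

The colorability test of Jia, van Waarde, Trentelman and Camlibel follows from reading the Hautus equation one column at a time. A column that permits a color change forces an entry of the left eigenvector to vanish. When no column permits one, each column can be filled in so that the indicator vector of the white nodes solves the equation, with $\lambda=0$ for the first graph and $\lambda=1$ for the second.

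The first half of this argument applies to any subfamily of the realizations. The second half relies on choosing the columns independently. Under constraints that couple the columns, such as symmetry of $A$, necessity would require a separate argument.

\end{document}
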